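# A Short Analysis of the Spectral Algorithm for Latent Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn the observed distribution of a latent variable model from a few low order marginals. Their guarantees are usually derived from perturbation theorems for singular subspaces and pseudoinverses, applied to each kind of parameter in turn. We give a short, self-contained proof of the sample complexity theorem of Parikh, Song, Ishteva, Teodoru and Xing for latent junction trees that uses neither theorem. One exact identity, valid at the root, the leaves and the internal nodes alike, expresses the error of a clique in terms of the errors of two empirical marginals. The proof also gives a stronger bound for the same algorithm, with an explicit constant. In particular, the exponents of the singular values no longer grow with the size of the cliques.

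## 1 Introduction

Many latent variable models, including higher order and factorial Hidden Markov Models (HMMs), can be organized as junction trees with small cliques. Parikh et al. (2012) showed how to learn the observed distribution of such a model without local search, extending the spectral algorithms for HMMs (Hsu et al., 2009) and latent trees (Parikh et al., 2011). Their main theorem states that

$$
N \;\ge\; O\!\left(\left(\frac{4k_h^2}{3\beta^2}\right)^{d_{\max}}\frac{k_o^{e_{\max}}\,|\mathbb C|^2\,\ln(|\mathbb C|/\delta)}{\epsilon^2\alpha^4}\right) \tag{1}
$$

samples give $\ell_1$ error at most $\epsilon$ with probability $1-\delta$. Here $|\mathbb C|$ is the number of cliques, $k_h$ and $k_o$ count hidden and observed states, $d_{\max}$ and $e_{\max}$ count tensor modes, and $\alpha$ and $\beta$ are singular values of certain probability tables.

The standard route to such results is due to Hsu et al. (2009). It controls the estimated subspace with Wedin's $\sin\Theta$ theorem, bounds the parameter errors with the perturbation theorem for pseudoinverses, and then follows these errors through the model. This route has been adapted to reduced-rank HMMs (Siddiqi et al., 2010), nonparametric HMMs (Kandasamy et al., 2016) and finitely correlated quantum states (Fanizza et al., 2023). Cohen et al. (2014) and Tang et al. (2022) analyze related estimators on trees. Foster et al. (2012) give an elementary argument for a modified HMM estimator. However, they assume that the subspace is known, and their bound depends on the smallest entry of the parameters, so it does not yield (1). The original proof of (1) is in a supplement that we did not have access to, and our comparisons are with the analyses just cited.

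The goal of this paper is to prove (1) with less machinery. The key idea is to avoid comparing the empirical pseudoinverse with the true one. Each estimated clique is the least squares solution of a linear system, and we substitute the true clique into that system. The residual is linear in the sampling errors, and it gives an exact formula for the error of the clique. We obtain that

$$
N\;\ge\;\frac{128\,\max\{k_h^{d_{\max}},k_o^{e_{\max}}\}\,|\mathbb C|^2\,\ln(4/\delta)}{\epsilon^2\alpha^2\beta^4}
$$

samples suffice, which implies (1).

We retain three ideas from Hsu et al. (2009): measuring errors in the coordinates of the hidden states, propagating them in $\ell_1$, and controlling empirical tables by McDiarmid's inequality. Writing an estimation error through a residual is a classical device in regression, and Hefny et al. (2015) develop the view of spectral learning as instrumental variable regression. Our contribution is to use this device to reduce the parameter analysis for junction trees to the single identity (10).

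**Organization of paper.** We first fix notation and write the model and the algorithm in matrix form (Sections 2–4). We then bound the error of the algorithm by the error of its input tables (Section 5) and discuss this bound (Section 6). Finally, we derive the sample complexity (Section 7).

## 2 Matrix Notation

We flatten all tensors into matrices. In the tables $\mathbb P(X\mid Y)$ and $\mathbb P(X;Y)$, of conditional and joint probabilities respectively, the values of $X$ index the rows and those of $Y$ index the columns.

**Norms.** We write $\|A\|_2$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_1$ for the largest $\ell_1$ norm of a column. Both $\|\cdot\|_1$ and $\|\cdot\|_2$ are submultiplicative, and both are multiplicative under the Kronecker product $\otimes$. Every conditional probability table has $\|A\|_1=1$.

**Singular values and inversion.** The $k$th largest singular value of $A$ is $\sigma_k(A)$. If $A$ has $k$ rows and rank $k$, its pseudoinverse $A^+=A^\top(AA^\top)^{-1}$ satisfies $AA^+=I$ and $\|A^+\|_2=1/\sigma_k(A)$.

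**Standard inequalities.** We use two textbook results.

- *Weyl's inequality* (Stewart & Sun, 1990): $|\sigma_k(A')-\sigma_k(A)|\le\|A'-A\|_2$.
- *McDiarmid's inequality* (McDiarmid, 1989): let $f$ be a function of $N$ independent variables that changes by at most $c$ when any one of them is changed. Then $f\le \mathbb Ef+c\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.

## 3 Latent Junction Trees

We work in the setting of Parikh et al. (2012). Hidden variables have $k_h$ states, and the observed variables $\mathscr O$ have $k_o$ states each. The cliques $C_i\in\mathbb C$ form a junction tree in which the root $r$ has three children and every other internal node has two. The separator $S_i$ is the intersection of $C_i$ with its parent, with $S_r=\emptyset$, and the remainder is $R_i=C_i\setminus S_i$. The observed variables are those in the remainders of the leaves. Separators are therefore hidden, and $S_i$ has $\tau_i=k_h^{|S_i|}$ states.

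The joint distribution is $\prod_i\mathbb P(R_i\mid S_i)$. Thus the variables can be drawn from the root downward, with each subtree generated from its separator using independent randomness.

One piece of notation lets us treat all nodes together. For any family of matrices $A_j$ indexed by nodes, put

$$
A_{[i]}=\bigotimes_{j\text{ child of }i}A_j .
$$

If $i$ is a leaf, let $A_{[i]}$ instead be the identity matrix indexed by the values of $R_i$. In both cases this operation respects products, transposes and inverses.

Let $K_i=\mathbb P\big((S_j)_{j\text{ child of }i}\mid S_i\big)$, and at a leaf let $K_i=\mathbb P(R_i\mid S_i)$. If two separators share a variable, it is listed twice and inconsistent assignments have probability zero. The matrix $K_i$ is the flattening of the clique tensor $\mathcal P(C_i)$ of Parikh et al. (2012). The order $d_i$ of this tensor is the number of variables that index $K_i$, counted with repetition, and $e_i$ is the number of them that are observed. Let $d_{\max}$ and $e_{\max}$ be their maxima. Then each $K_i$ has at most

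$$
m:=\max\{k_h^{d_{\max}},\,k_o^{e_{\max}}\}
$$

rows and at most $m$ columns.

Let $M_i$ be the conditional table of all observed variables in the subtree of $i$, given $S_i$. Its rows are the messages that node $i$ can send. Conditioning on the separators of the children gives the message passing recursion

$$
M_i=M_{[i]}K_i,\qquad M_r=\mathbb P(\mathscr O). \tag{2}
$$

**Example.** At a node with children $i_1,i_2$, equation (2) reads $M_i=(M_{i_1}\otimes M_{i_2})K_i$. At a leaf it reads $M_i=\mathbb P(R_i\mid S_i)$.

## 4 Observable Representation

For each $i\ne r$ we are given a set $\mathscr O_i$ of observed variables inside the subtree of $i$, with $\mathscr O_i=R_i$ at a leaf, and a set $\mathscr O_{i-}$ of observed variables outside it. At the root both sets are empty. Define

$$
F_i=\mathbb P(\mathscr O_i\mid S_i),\qquad G_i=\mathbb P(S_i;\mathscr O_{i-}),
$$

$$
B_i=\mathbb P(\mathscr O_i;\mathscr O_{i-}),\qquad T_i=\mathbb P\big((\mathscr O_j)_{j\text{ child of }i};\mathscr O_{i-}\big),
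$$

with $T_i=B_i$ at a leaf. Note that $F_r=G_r=B_r=1$. Given $S_i$, the subtree of $i$ is independent of $\mathscr O_{i-}$. Conditioning on $S_i$, and then on the separators of the children, gives

$$
B_i=F_iG_i,\qquad T_i=F_{[i]}K_iG_i. \tag{3}
$$

The two spectral parameters, assumed positive, are

$$
\alpha=\min_{i\ne r}\sigma_{\tau_i}(B_i),\qquad \beta=\min_{i\ne r}\sigma_{\tau_i}(F_i).
$$

A probability vector has Euclidean norm at most 1. This applies to each column of $F_i$, and it also gives $\|G_i\|_2\le\|G_i\|_F\le1$. Hence

$$
\alpha\le\beta\le1. \tag{4}
$$

The tables $B_i$ and $T_i$ involve only observed variables. In this notation, the algorithm of Parikh et al. (2012) is as follows.

---

**Algorithm 1** Spectral algorithm of Parikh et al. (2012), in matrix form

**In:** The junction tree and $N$ i.i.d. samples of $\mathscr O$

**Out:** An estimate $\widehat{\mathbb P}(\mathscr O)$

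1. Form the empirical tables $\widehat B_i$ and $\widehat T_i$. Let the columns of $U_i$ be the top $\tau_i$ left singular vectors of $\widehat B_i$. At the root, $\widehat B_r=U_r=1$.
2. At every node, compute $\widehat A_i=U_{[i]}^\top\,\widehat T_i\,(U_i^\top\widehat B_i)^+$.
3. From the leaves upward, set $\widehat M_i=\widehat M_{[i]}\widehat A_i$. Return $\widehat{\mathbb P}(\mathscr O)=\widehat M_r$.

---

At the root, a leaf and an internal node, step 2 gives their three formulas for $\widehat{\mathcal P}(C_i)$. To evaluate one assignment of $\mathscr O$, only one row of each $\widehat M_i$ is needed.

## 5 Transformed Representation

In this section we move the estimates into the coordinates of the hidden states and compare them with the true cliques. The argument is deterministic, so it does not matter that all estimates use the same samples. Let

$$
\eta_i=\|\widehat T_i-T_i\|_F+\|\widehat B_i-B_i\|_F,\qquad \eta=\sum_i\eta_i,
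$$

and assume throughout the section that $\eta\le\alpha/3$.

### 5.1 Change of basis

Put $J_i=U_i^\top F_i$, a square matrix with $J_r=1$. We claim that for $i\neq r$ the following inverses exist and satisfy

$$
\|(U_i^\top\widehat B_i)^+\|_2\le\frac{3}{2\alpha},\qquad \|J_i^{-1}\|_2\le\lambda:=\frac{2}{\sqrt3\,\beta}. \tag{5}
$$

By Weyl's inequality, $\sigma_{\tau_i}(U_i^\top\widehat B_i)=\sigma_{\tau_i}(\widehat B_i)\ge2\alpha/3$, which gives the first bound.

For the second, let $v$ be a unit vector. By the singular value decomposition, the unit vector $U_iv$ equals $\widehat B_iw$ for some $w$ with $\|w\|_2\le3/(2\alpha)$. It is therefore within distance $\eta_i\|w\|_2\le 1/2$ of $B_iw$, which lies in the range of $F_i$. So its orthogonal projection $p$ onto that range has length at least $\sqrt3/2$, and

$$
\|J_i^\top v\|_2=\|F_i^\top p\|_2\ge\beta\|p\|_2\ge1/\lambda .
$$

This proves (5).

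We can now define transformed cliques and messages by

$$
\widetilde K_i=J_{[i]}^{-1}\widehat A_iJ_i,\qquad \widetilde M_i=\widehat M_iJ_i. \tag{6}
$$

Step 3 of the algorithm then takes the same form as (2):

$$
\widetilde M_i=\widetilde M_{[i]}\widetilde K_i,\qquad \widetilde M_r=\widehat{\mathbb P}(\mathscr O). \tag{7}
$$

### 5.2 Error at one clique

Let $L_i=J_i^{-1}U_i^\top$ and $Z_i=(U_i^\top\widehat B_i)^+J_i$. Directly from the definitions,

$$
\widetilde K_i=L_{[i]}\widehat T_iZ_i,\qquad L_i\widehat B_iZ_i=I. \tag{8}
$$

Since $L_jF_j=I$ at every node, (3) gives

$$
L_{[i]}T_i=K_iG_i=K_iL_iB_i. \tag{9}
$$

By (8), $\widetilde K_i-K_i=(L_{[i]}\widehat T_i-K_iL_i\widehat B_i)Z_i$. By (9), the expression in parentheses vanishes when the hats are removed. Subtracting, we obtain

$$
\boxed{\;\widetilde K_i-K_i=\Big(L_{[i]}(\widehat T_i-T_i)-K_iL_i(\widehat B_i-B_i)\Big)Z_i\;} \tag{10}
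$$

We take norms column by column. Recall that $\|K_i\|_1=1$, and that $\|x\|_1\le\sqrt m\,\|x\|_2$ for vectors with at most $m$ entries. The column of (10) that corresponds to a column $z$ of $Z_i$ thus has $\ell_1$ norm at most

$$
\sqrt m\;\eta_i\,\max\{\|L_{[i]}\|_2,\|L_i\|_2\}\,\|z\|_2 .
$$

If $i\ne r$, the maximum is at most $\lambda^2=4/(3\beta^2)$, by (5) and $\lambda\ge1$. Also $\|z\|_2\le3/(2\alpha)$, because the columns of $J_i$ have Euclidean norm at most 1. At the root, $z=1$ and the maximum is at most $\lambda^3\le2/(\alpha\beta^2)$, by (4). Hence at every node

$$
\|\widetilde K_i-K_i\|_1\le\frac{2\sqrt m}{\alpha\beta^2}\,\eta_i. \tag{11}
$$

### 5.3 Error of message passing

Suppose that $\|P\|_1=\|Q\|_1=1$. From $P'Q'-PQ=(P'-P)Q'+P(Q'-Q)$ we get

$$
1+\|P'Q'-PQ\|_1\le(1+\|P'-P\|_1)(1+\|Q'-Q\|_1).
$$

The same holds with Kronecker products in place of matrix products. Now (2) builds $\mathbb P(\mathscr O)$ by these two operations, using each $K_i$ once, and every intermediate matrix is a conditional probability table. Equation (7) builds $\widehat{\mathbb P}(\mathscr O)$ from the $\widetilde K_i$ in the same way. Applying the inequality at each operation, and then (11), yields

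$$
1+\|\widehat{\mathbb P}(\mathscr O)-\mathbb P(\mathscr O)\|_1\le\prod_i\big(1+\|\widetilde K_i-K_i\|_1\big)\le\exp\!\Big(\frac{2\sqrt m\,\eta}{\alpha\beta^2}\Big). \tag{12}
$$

## 6 Discussion

The usual analysis bounds $(U_i^\top\widehat B_i)^+-(U_i^\top B_i)^+$ by a quantity of order $\eta_i/\alpha^2$, which leads to a factor $\alpha^{-4}$ in the sample size. In (10) the true pseudoinverse never appears and the empirical one appears once. This removes the perturbation theorem and also saves a factor $\alpha^{-2}$. Similarly, (5) needs no comparison with the true singular vectors. Finally, we invert one matrix for each separator, however many variables it contains, so the power of $\beta$ does not depend on $d_{\max}$.

Three conventions in Parikh et al. (2012) call for comment.

- Their $\tau_i$ is printed as $k_h\times|S_i|$. It is introduced as the rank at which $F_i$ can be inverted, which is the number of states $k_h^{|S_i|}$. We use the latter.
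- They also write $\mathcal F_i$ for the projected matrix $U_i^\top F_i$. Defining $\beta$ through this matrix can only decrease $\beta$ and increase (1), so our result covers that reading too.
- We compute $U_i$ from the data. If it is instead taken from the exact table $B_i$, then $\sigma_{\tau_i}(J_i)\ge\beta$, and $\sigma_{\tau_i}(U_i^\top\widehat B_i)\ge\alpha-\eta_i$ by Weyl's inequality. Thus (5) still holds, and the rest of the argument is unchanged.

## 7 Sample Complexity

By (12), it only remains to control the single random variable $\eta$.

**Theorem 1** *Let $0<\epsilon\le1$, $0<\delta<1$ and $m=\max\{k_h^{d_{\max}},k_o^{e_{\max}}\}$. If*

$$
N\ge\frac{128\,m\,|\mathbb C|^2\ln(4/\delta)}{\epsilon^2\alpha^2\beta^4}, \tag{13}
$$

*then with probability at least $1-\delta$, Algorithm 1 is well defined and*

$$
\sum_{x_1,\dots,x_{|\mathscr O|}}\Big|\widehat{\mathbb P}(x_1,\dots,x_{|\mathscr O|})-\mathbb P(x_1,\dots,x_{|\mathscr O|})\Big|\le\epsilon .
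$$

*In particular, this holds under (1), with implied constant 128.*

**Proof.** An empirical table $\widehat p$ with mean $p$ satisfies

$$
\mathbb E\|\widehat p-p\|_F^2=\sum_x \frac{p_x(1-p_x)}{N}\le\frac1N,
$$

and changing one sample moves it by at most $\sqrt2/N$ in Frobenius norm. Since $\eta$ is the sum of the errors of $2|\mathbb C|$ tables, we have $\mathbb E\eta\le2|\mathbb C|/\sqrt N$, and one sample changes $\eta$ by at most $2\sqrt2\,|\mathbb C|/N$. By McDiarmid's inequality and (13), with probability at least $1-\delta$,

$$
\eta\le\frac{2|\mathbb C|}{\sqrt N}\Big(1+\sqrt{\ln(1/\delta)}\Big)\le|\mathbb C|\sqrt{\frac{8\ln(4/\delta)}{N}}\le\frac{\epsilon\,\alpha\beta^2}{4\sqrt m}.
$$

On this event $\eta\le\alpha/3$, so Section 5 applies, and (12) bounds the error by $\exp(\epsilon/2)-1\le\epsilon$.

For the last claim, we have $|\mathbb C|\ge4$ and $m\le(4k_h^2/3)^{d_{\max}}k_o^{e_{\max}}$. By (4), we also have $\alpha^{-2}\beta^{-4}\le\alpha^{-4}\beta^{-2}\le\alpha^{-4}\beta^{-2d_{\max}}$. So (1) with constant 128 implies (13). ∎

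Parikh et al. (2012) write "$\epsilon>0$", but a bounded range is implicit. For large enough $\epsilon$, (1) would allow $N=1$, when $\widehat B_i$ has rank one and the inverses in their algorithm do not exist for $\tau_i>1$. Any fixed range $\epsilon\le\epsilon_0$ with $\epsilon_0>1$ follows from Theorem 1 on multiplying the constant by $\epsilon_0^2$. This includes the whole range $\epsilon\le2$ of $\ell_1$ distances between distributions.

## 8 Conclusion

We have proved the sample complexity theorem for latent junction trees from one residual identity, elementary norm estimates and one application of McDiarmid's inequality. The proof needs no perturbation theory beyond Weyl's inequality, no tensor norms and no union bound. For the same algorithm, it replaces the factor $\alpha^{-4}\beta^{-2d_{\max}}$ by $\alpha^{-2}\beta^{-4}$ and removes the factor $\ln|\mathbb C|$. We leave open whether the quadratic dependence on the number of cliques is necessary for this algorithm.

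## References

Cohen, S.B., Stratos, K., Collins, M., Foster, D.P., and Ungar, L. Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *Journal of Machine Learning Research*, 15:2399–2449, 2014.

Fanizza, M., Galke, N., Lumbreras, J., Rouzé, C., and Winter, A. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516, 2023 (revised 2026).

Foster, D.P., Rodu, J., and Ungar, L.H. Spectral dimensionality reduction for HMMs. arXiv:1203.6130, 2012.

Hefny, A., Downey, C., and Gordon, G.J. Supervised learning for dynamical system learning. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1505.05310.

Hsu, D., Kakade, S.M., and Zhang, T. A spectral algorithm for learning hidden Markov models. In *Conference on Learning Theory*, 2009. arXiv:0811.4413.

Kandasamy, K., Al-Shedivat, M., and Xing, E.P. Learning HMMs with nonparametric emissions via spectral decompositions of continuous matrices. In *Advances in Neural Information Processing Systems*, 2016. arXiv:1609.06390.

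McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

Parikh, A.P., Song, L., and Xing, E.P. A spectral algorithm for latent tree graphical models. In *International Conference on Machine Learning*, pp. 1065–1072, 2011.

Parikh, A.P., Song, L., Ishteva, M., Teodoru, G., and Xing, E.P. A spectral algorithm for latent junction trees. In *Uncertainty in Artificial Intelligence*, 2012. arXiv:1210.4884.

Siddiqi, S.M., Boots, B., and Gordon, G.J. Reduced-rank hidden Markov models. In *Artificial Intelligence and Statistics*, 2010. arXiv:0910.0902.

Stewart, G.W. and Sun, J. *Matrix Perturbation Theory*. Academic Press, 1990.

Tang, X., Hur, Y., Khoo, Y., and Ying, L. Generative modeling via tree tensor network states. arXiv:2209.01341, 2022.
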